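# Misordered Partially Collapsed Gibbs Samplers: Stability and Divergence

Claude

*Autonomous unpublished manuscript*

Partial collapse accelerates a Gibbs sampler by letting some steps condition on less, at the cost that the steps must be taken in a prescribed order. The usual warning is that another order may produce an unknown stationary distribution. Here we ask whether it produces a stationary distribution at all. It need not, even though every step is an exact conditional draw under one proper target. In a normal random effects model, exchanging two steps of a rapidly mixing sampler makes it diverge exponentially for every data set. We determine exactly which sequences of conditional draws have a stationary distribution for every target. Among samplers that draw each component once, we also determine which are stable for every Gaussian target. In particular, a permutation of a fully trimmed partially collapsed sampler either preserves the exact joint distribution of the components that drive the chain, or diverges arbitrarily fast for suitable Gaussian targets. A test on triples of steps decides which.

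## 1 Introduction

A *partially collapsed Gibbs* (PCG) sampler draws some of its components from conditional distributions of marginal distributions of the target. Van Dyk and Park (2008) construct such samplers by marginalization, permutation, and trimming, and caution that reordering the finished sampler may leave its stationary distribution unknown. In their example the wrong order loses the correlations, but converges immediately and keeps the marginal distributions. One might hope that the damage is always this mild, since each step uses a true conditional distribution of a proper target.

Later work has concentrated on whether the stationary distribution is the right one. Van Dyk and Jiao (2015) discuss cyclic shifts of a PCG sampler and leave other permutations unresolved. Kuo and Wang (2018) characterize the scan orders that return the joint distribution. Closest to our question, Jin and Hobert (2021) show that an "out-of-order" block Gibbs sampler, a cyclic shift of three draws, has the wrong stationary distribution but the same geometric rate as the original. Gibbs-type chains are known to be unstable in other circumstances, as when the joint distribution is improper (Hobert and Casella, 1996) or parallel processors use outdated values (Johnson *et al.*, 2013). Here the target is proper and each draw uses current values.

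We show that the three draws considered by Jin and Hobert can diverge when taken in the other cyclic order, and we identify the cause in general. The trouble arises when a draw that feeds back into the chain conditions on two values, neither of which was drawn given the other. We call this a *clash*. A sampler has a stationary distribution for every target if and only if it has no such clash (Theorem 1). When each component is drawn once, Gaussian targets tolerate certain clashes, which we describe exactly, and any other makes the worst-case spectral radius infinite (Theorem 2). For permuted PCG samplers the two criteria coincide, and scalar Gaussian components suffice for divergence (Theorem 3).

## 2 Motivating Examples

We begin with the random effects model of van Dyk and Park (2008), but leave the overall scale unknown. Let

$$y_{ij}\mid \xi,\sigma^2\sim \mathrm N(\xi_i,\sigma^2),\qquad \xi_i\mid\mu,\sigma^2\sim \mathrm N(\mu,c\sigma^2),$$

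independently for $i=1,\dots,k$ and $j=1,\dots,n$, with $c$ known and $p(\mu,\sigma^2)\propto1/\sigma^2$. The posterior distribution is proper provided the observations are not all equal. A natural sampler is

**Step 1:** Draw $\mu$ from $p(\mu\mid\sigma^2,Y)=\mathrm N\{\bar y,\ \sigma^2(nc+1)/(nk)\}$, (Sampler 2.1)

**Step 2:** Draw $\xi$ from $p(\xi\mid\mu,\sigma^2,Y)$, and

**Step 3:** Draw $\sigma^2$ from $p(\sigma^2\mid\xi,\mu,Y)$.

Step 3 sets $\sigma^2=R/\chi^2_{nk+k}$, where $R=\sum_{ij}(y_{ij}-\xi_i)^2+\sum_i(\xi_i-\mu)^2/c$. After Steps 1 and 2 we have $R=\min R+\sigma^2\chi^2_{k+1}$. With van Dyk and Park's values, $n=k=10$ and $c=10^{-4}$, the lag-one autocorrelation of $\sigma^2$ is therefore $(k+1)/(nk+k-2)=11/108$.

Now exchange the first two steps, which is the mistake they illustrate with known variances:

**Step 1:** Draw $\xi$ from $p(\xi\mid\mu,\sigma^2,Y)$, (Sampler 2.2)

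**Step 2:** Draw $\mu$ from $p(\mu\mid\sigma^2,Y)$, and

**Step 3:** Draw $\sigma^2$ from $p(\sigma^2\mid\xi,\mu,Y)$.

In Step 3,

$$R\ \ge\ k(\mu-\bar\xi)^2/c\ =\ \sigma^2\{1+1/(nc)\}(Z+b)^2,$$

where $Z$ is the standard normal variate used in Step 2 and $b$ is determined before that step. Whatever $b$ is, $(Z+b)^2$ is stochastically at least $\chi^2_1$. The increments of $\log\sigma^2$ can thus be coupled to dominate an independent and identically distributed sequence with mean

$$\log\{1+1/(nc)\}+\mathrm E\log\chi_1^2-\mathrm E\log\chi^2_{nk+k}\ \ge\ \log1001-1.271-\log110\ >\ 0.93 .$$

For every data set and starting value, $\sigma^2$ almost surely exceeds $2.5^t$ at all sufficiently late iterations $t$. Step 3 attributes the disagreement between $\xi$ and $\mu$ to a large variance, and the large variance produces a greater disagreement in the next iteration.

An unknown variance is not essential. Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and put $X_3=Z_3$, $X_1=Z_3+Z_1$, and $X_2=X_1+\delta(Z_3+Z_2)$. Drawing $X_1\mid X_3$, then $X_2\mid X_1,X_3$, then $X_3\mid X_1,X_2$ converges at rate $2/3$ for every $\delta>0$. If the first two draws are exchanged, the mean $m_t$ of $X_3$ satisfies

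$$3m_{t+1}=2m_t+(m_{t-1}-m_t)/\delta,$$

which is unstable when $\delta<2/5$.

Some invalid samplers never behave this way on a Gaussian target. Consider

**Step 1:** Draw $X_1$ from $p(X_1\mid X_3)$, (Sampler 2.3)

**Step 2:** Draw $X_2$ from $p(X_2\mid X_3)$, and

**Step 3:** Draw $X_3$ from $p(X_3\mid X_1,X_2)$.

For a Gaussian target its means evolve exactly as those of the valid sampler, so it converges. Theorem 1 will show that it diverges for another target. The general and Gaussian questions therefore have different answers.

## 3 Basic Tools

Our criteria use three notions, feedback, clashes, and twins, none of which depends on the target.

**3.1 Feedback.** Let $X=(X_1,\dots,X_J)$ have distribution $\pi$ on a product of standard Borel spaces. A *sampler* is a list of steps,

**Step $p$:** Draw $X_{a_p}$ from $\pi(X_{a_p}\mid X_{B_p})$, for $p=1,\dots,P$,

where $a_p\notin B_p$ and every component is drawn at least once. Each step leaves the other components unchanged. A joint draw can be written as consecutive steps of this form. The sampler is *single-pass* if each component is drawn exactly once.

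Extend $(a_p,B_p)$ periodically to all integers. We call an integer $\tau$ a *draw*, and the draws $\tau+kP$ its *translates*. Let $\ell(\tau,b)$ be the last draw of component $b$ strictly before $\tau$. The *inputs* of $\tau$ are

$$\mathrm{In}(\tau)=\{\ell(\tau,b):b\in B_\tau\}.$$

When this set is not empty, $\phi(\tau)$ denotes its latest element.

The *step graph* has an arrow from Step $p$ to Step $q$ if a draw of the former is an input of a draw of the latter. A *feedback class* is a strongly connected component of this graph that contains a cycle. A draw belongs to a class if its step does, and is then called a *feedback draw*. Every feedback draw has an input in its own class.

**3.2 Clashes.** Two inputs $\beta<\alpha$ of $\theta$ *clash at* $\theta$ if $\beta\notin\mathrm{In}(\alpha)$. Because component $a_\beta$ is not redrawn between $\beta$ and $\theta$, this is equivalent to $a_\beta\notin B_\alpha$. In the language of graphical models, $\alpha$ and $\beta$ are unmarried parents of $\theta$ (Lauritzen, 1996). A sampler is *coherent* if no clash occurs at a feedback draw. Sampler 2.1 is coherent, whereas Samplers 2.2 and 2.3 have a clash at Step 3.

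**Lemma 1** *If a clash occurs at a draw in a feedback class $S$, then there is such a clash in which at least one of the two inputs is in $S$.*

*Proof:* Suppose $\alpha$ and $\beta$ clash at a draw in $S$, and neither is in $S$. Let $\theta$ be the earliest draw in $S$ having both as inputs, and let $\gamma$ be an input of $\theta$ in $S$. Then $\gamma$ is not an input of $\alpha$ or $\beta$, since that would place one of them in $S$. By the choice of $\theta$, they are not both inputs of $\gamma$. So $\gamma$ clashes with one of them at $\theta$. ■

**3.3 Twins.** In a single-pass sampler we identify each step with the component it draws, so the step graph has an arrow $b\to i$ exactly when $b\in B_i$. Write $\mathrm{In}_S(\tau)$ for the inputs of $\tau$ in a feedback class $S$. Two draws in $S$ are *twins* if they lie in a finite set $K$ of draws in $S$ such that

$$\mathrm{In}_S(\tau)\setminus K\ \text{ is the same for all }\tau\in K. \tag{1}$$

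Thus the members of $K$ start from the same values in $S$, and differ only in which of one another they condition on. The first two draws of Sampler 2.3 are twins.

This property can be tested in polynomial time. The common set in (1) is nonempty, as the earliest member of $K$ shows. Distinct translates have disjoint inputs, so $|K|\le J$. We may therefore start from the given pair and repeatedly add any draw in $S$ that is an input of some but not all current members. The pair are twins exactly when this process stops with at most $J$ members.

## 4 Stability Theory

**4.1 General Targets.** We first show that coherence is exactly what guarantees a stationary distribution. Sufficiency rests on the observation, which underlies both trimming and the scan orders of Kuo and Wang (2018), that a correct joint distribution stays correct when some coordinates are discarded and another is drawn given the rest. For necessity we build a target that turns any clash into the runaway seen in Sampler 2.2.

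**Theorem 1** *(a) A coherent sampler has a stationary distribution for every target. It can be chosen so that each feedback draw and its inputs have their joint distribution under the target.*

*(b) For every sampler that is not coherent, there is a strictly positive target on a countable product space for which the chain, from every starting value, almost surely visits each finite set only finitely often. In particular, it has no stationary distribution. For the same target, the ordinary Gibbs sampler and every PCG sampler derived from it have a spectral gap.*

*Proof of (a):* For a feedback draw $\theta$, coherence gives

$$\mathrm{In}(\theta)\subset \mathrm{In}\{\phi(\theta)\}\cup\{\phi(\theta)\}. \tag{2}$$

Some input of $\theta$ is in its class $S$, so (2) places $\phi(\theta)$ in $S$. Iterating (2) shows that every input of $\theta$ is among $\phi(\theta),\phi^2(\theta),\dots$. By strong connectivity, $\phi$ permutes the steps of $S$ cyclically. Since $\phi$ commutes with translation by $P$, it is a bijection of the feedback draws. We call its orbits *threads*.

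Let $Z_\theta$ consist of the values of $\theta$ and its inputs. By (2), $Z_\theta$ is obtained from $Z_{\phi(\theta)}$ by discarding coordinates and drawing one coordinate given those that remain. If $Z_{\phi(\theta)}$ follows the appropriate marginal distribution of $\pi$, so does $Z_\theta$. Kolmogorov's extension theorem gives a two-sided Markov chain with these marginal distributions on each thread. We take different threads to be independent.

Generate each remaining draw from its inputs and an independent uniform variable. This recursion terminates, because a backward path of non-feedback draws cannot repeat a step. Each value then has the prescribed conditional distribution given all earlier values. Translation by $P$ permutes the threads and preserves the law of the construction, so the states at the ends of iterations form a stationary version of the chain.

*Proof of (b):* Let $\varepsilon=1/(4P)$. Take independent nonnegative integers $L,D_1,\dots,D_J$ with

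$$\Pr(L=l)=2^{-l-1},\qquad \Pr(D_i=d)=(1-\varepsilon)\varepsilon^d,$$

and call $\Lambda_i=L-D_i$ the *level* of component $i$. Given these variables, and independently for each pair $\{i,j\}$, generate fair bits $C_{ij}$ and $C_{ji}$. The two bits are equal if $\min(D_i,D_j)=0$ and independent otherwise. The target $\pi$ is the joint distribution of

$$X_i=\{\Lambda_i,(C_{ij})_{j\ne i}\}\in\mathbb Z\times\{0,1\}^{J-1},\qquad i=1,\dots,J.$$

Every state has positive probability, since it can arise from any sufficiently large $L$.

If $a\notin B$, then $D_a$ is independent of $(L,X_B)$. The bits $C_{aj}$ with $j\notin B$ are fair and independent of $(L,D_a,X_B)$. We may therefore carry out draw $\tau$ by sampling $L_\tau$ from the conditional distribution of $L$ given the inputs, and setting the new level to $\Lambda_\tau=L_\tau-D_\tau$ with a fresh geometric variable $D_\tau$. The bits $C_{a_\tau j}$ with $j\notin B_\tau$ are fresh coin tosses, and the other bits follow their conditional distribution.

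Two facts about $L_\tau$ are immediate. It is at least the level of every input. If two inputs disagree on the bits of their pair, it is strictly greater than both of their levels.

By Lemma 1, choose a clash $\beta<\alpha$ at $\theta>P$ in a class $S$, with $\alpha$ or $\beta$ in $S$. The arrow from that input to $\theta$ lies on a cycle of the step graph of length $r\le P$. Following the cycle repeatedly gives draws $\theta=\tau_0<\tau_1<\cdots$, each an input of the next, and

$$\Lambda_{\tau_i}\ \ge\ \Lambda_{\tau_{i-1}}-D_{\tau_i}+I_i .$$

Here $I_i=0$ unless $r$ divides $i$, in which case $I_i$ indicates that the corresponding translates of $\alpha$ and $\beta$ disagree. Because $a_\beta\notin B_\alpha$, each such comparison involves a fresh coin tossed at the translate of $\alpha$. Hence $I_r,I_{2r},\dots$ are independent fair bits, and almost surely

$$\liminf_{i\to\infty}\frac{\Lambda_{\tau_i}}{i}\ \ge\ \frac1{2r}-\frac{\varepsilon}{1-\varepsilon}\ \ge\ \frac1{6P}.$$

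The value drawn at $\tau_i$ remains in the state until $\tau_{i+1}$. The largest level in the state therefore tends to infinity.

It remains to establish the spectral gap. Below, $C$ denotes constants depending only on $J$ and $P$. Let $\pi'$ be defined like $\pi$ but with all bits independent, and put $M=\max(0,\Lambda_1,\dots,\Lambda_J)$. Summing over $L\ge M$, and keeping only $L=M+1$ for a lower bound, shows that $\pi$ and $\pi'$ are both within constant factors of

$$\omega(x)=2^{-M}\varepsilon^{\sum_i(M-\Lambda_i)}.$$

Call two states neighbors if they differ only in one bit, or only by one unit in one level. The ratio of $\omega$ between neighbors is bounded. Let $\mathcal E(f)=\sum\omega(x)\{f(x)-f(y)\}^2$, summed over neighboring pairs.

A geometric variable satisfies the discrete Poincaré inequality $\mathrm{Var}\,g(D)\le C\,\mathrm E\{g(D+1)-g(D)\}^2$. Apply the inequality of Efron and Stein (1981) to the independent variables that generate $\pi'$, noting that increasing $L$ by one amounts to $J$ moves between neighbors. This gives the middle inequality in

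$$\mathrm{Var}_\pi f\le C\,\mathrm{Var}_{\pi'}f\le C\,\mathcal E(f)\le C\sum_i\mathrm E_\pi\mathrm{Var}_\pi(f\mid X_{-i}).$$

The last inequality holds because neighbors that differ in component $i$ share the value of $\mathrm E_\pi(f\mid X_{-i})$, and each state has boundedly many neighbors.

Thus the random-scan Gibbs sampler has a spectral gap. Mak and Hobert (2026, Theorem 4.1) show that every cycle of block Gibbs steps covering all components then has one too. Since trimming does not change the kernel, this includes every PCG sampler. ■

If all the conditional distributions have everywhere positive densities, so does the kernel. The stationary distribution in (a) is then unique, and the chain converges to it in total variation from every starting value (Tierney, 1994).

**4.2 Gaussian Targets.** By a Gaussian target we mean a nonsingular normal distribution whose components $X_i$ may be vectors of any finite dimension. We center it at zero. As for the ordinary Gibbs sampler (Amit, 1991; Roberts and Sahu, 1997), the chain is an autoregression,

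$$X^{(t+1)}=TX^{(t)}+\text{nonsingular Gaussian noise},$$

where $T$ is found by replacing each draw with its conditional mean.

If the spectral radius $r(T)$ is below one, the chain converges to a normal distribution with the correct mean. If $r(T)>1$, it almost surely diverges exponentially. Indeed, for a left eigenvector $v$ with eigenvalue $|\lambda|>1$, the sequence $\lambda^{-t}v^\top X^{(t)}$ converges to a nonconstant Gaussian limit.

**Theorem 2** *Consider the following conditions on each feedback class $S$ of a single-pass sampler.*

*(G1) The set $B_i\setminus S$ is the same for all $i\in S$.*

*(G2) Any two draws in $S$ that clash at a draw in $S$ are twins.*

*If they hold for every class, then $r(T)<1$ for every Gaussian target. Otherwise the supremum of $r(T)$ over Gaussian targets is infinite.*

*Proof:* Label the components so that draw $i$ updates $X_i$ for $i=1,\dots,J$. Ordering the strongly connected components of the step graph makes $T$ block triangular. A component outside every feedback class contributes a zero diagonal block. A class $S$ contributes the matrix $T_S$ of the mean recursion in which all components outside $S$ are held at zero.

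*Sufficiency.* By (G1), we may condition on the components in $B_i\setminus S$ being zero, integrate out the others outside $S$, and so assume that $S$ contains every component. Let $Q$ be the precision matrix. The map $\Pi_Bx=\mathrm E(X\mid X_B=x_B)$ is an orthogonal projection for the norm $\|x\|^2=x^*Qx$. Along a trajectory of the mean recursion, let $h_\tau=\Pi_{B_\tau}x$, where $x$ is the state just before draw $\tau$. The vector $h_\tau$ agrees with the values of $\tau$ and all its inputs.

Twins have the same $h$. To see this, let $\tau_0$ be the earliest member of the set $K$ in (1). The inputs of any other $\tau\in K$ are those of $\tau_0$ together with some earlier members of $K$. By induction their values agree with $h_{\tau_0}$. Since $B_{\tau_0}\subset B_\tau$, we get $h_\tau=\Pi_{B_\tau}h_{\tau_0}=h_{\tau_0}$.

By (G2), each input of $\theta$ is $\phi(\theta)$, an input of $\phi(\theta)$, or a twin of $\phi(\theta)$. Hence

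$$h_\theta=\Pi_{B_\theta}h_{\phi(\theta)}. \tag{3}$$

Suppose $T_S$ has an eigenvalue with $|\lambda|\ge1$. It gives a two-sided complex trajectory with $h_{\tau+J}=\lambda h_\tau$ and some $h_\theta\ne0$. Iterating $\phi$ from $\theta$, we reach a draw $\gamma$ with $h_\gamma\neq0$ and $\phi^m(\gamma)=\gamma-kJ$ for some $m,k\ge1$. Since $\|h_\gamma\|\ge\|h_{\gamma-kJ}\|$, none of the projections (3) between these draws reduces the norm, so they all fix $h_\gamma$.

It follows that $(Qh_\gamma)_b=0$ unless $b\in B_\tau$ for every $\tau$ on this cycle. Such a $b$ would satisfy $\ell(\tau,b)=\ell\{\phi(\tau),b\}$ all along the cycle, and hence $\ell(\gamma,b)=\ell(\gamma-kJ,b)$, which is impossible. Thus $Qh_\gamma=0$, a contradiction.

*Necessity.* Suppose $r(T)$ is bounded over Gaussian targets. We construct targets that amplify the disagreement between two components by an arbitrary factor $g$, and deduce (G1) and (G2) from the fact that $g$ cannot affect the spectrum.

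Fix a class $S$, a component $a\in S$, and a component $j\notin B_a\cup\{a\}$. Fix also a word $w=w_0\cdots w_m$ with letters in $S$. Place a scalar coordinate $u_k$ in component $w_k$ for each $k$, a coordinate $s$ in component $a$, and a coordinate $s'$ in component $j$. Give any empty component an independent normal coordinate, which plays no further role. Let the precision matrix have the positive definite quadratic form

$$u^\top(I-\varepsilon A)u+\kappa^{-1}(s-s'-\kappa u_m)^2+\kappa(s-gu_0)^2,$$

where $A$ is the adjacency matrix of the path $0,1,\dots,m$, and $0<\varepsilon<1/2$, $\kappa>0$, $g\in\mathbb R$.

A conditional mean minimizes this form over the *free* coordinates, those not conditioned on. With $f=s-s'-\kappa u_m$ and $e=s-gu_0$, the equations for a free $u_k$, a free $s$, and a free $s'$ are respectively

$$\{(I-\varepsilon A)u\}_k=1_{\{k=m\}}f+1_{\{k=0\}}\kappa ge,\qquad f+\kappa^2e=0,\qquad f=0 .$$

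When $s$ and $s'$ are both free, we rewrite the last two as $f=e=0$. Letting $\kappa\to0$ then gives the nonsingular system

$$\begin{aligned}
\{(I-\varepsilon A)u\}_k&=1_{\{k=m\}}(s-s')&&\text{if $u_k$ is free},\\
s&=s'&&\text{if $s$ or $s'$ is free},\\
s&=gu_0&&\text{if both are free}.
\end{aligned} \tag{4}$$

Thus $T_S$ converges to a matrix $T_g$ that is polynomial in $g$. The coefficients of its characteristic polynomial are bounded for real $g$, and hence constant. *The spectrum of $T_g$ is therefore the same for all complex $g$.*

We next look for eigenvectors. Let $\Theta$ be the set of draws in $S$ that condition on both $a$ and $j$. For a draw $\tau$ in $S$ and a letter $b\in S$, define

$$\tau\cdot b=\ell(\tau,b)\ \text{ if }b\in B_\tau,\qquad \tau\cdot b=\tau\ \text{ otherwise},$$

and extend this to words from left to right. The operation commutes with translation. By strong connectivity, any draw in $S$ is led by some word to a translate of any other. Define integers $N_b(\theta)$ by $\ell(\theta,b)=b-JN_b(\theta)$.

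For $0<|z|<1$, we seek a trajectory of $T_g$ whose values at $\tau-J$ are $z$ times those at $\tau$. Let $s_a$ and $s_j$ be the values of $s$ and $s'$ produced at draws $a$ and $j$, with $s_j=0$ if $j\notin S$. The term $s-s'$ in (4) equals

$$f_\theta=1_{\{\theta\in\Theta\}}\big(z^{N_a(\theta)}s_a-z^{N_j(\theta)}s_j\big)$$

at draw $\theta$. Write $u_k(\tau)$ for coordinate $u_k$ of the conditional mean at draw $\tau$. The first line of (4), together with the rule that conditioned coordinates keep their last drawn values, is equivalent to

$$u_k(\tau)=\varepsilon\{u_{k-1}(\tau\cdot w_k)+u_{k+1}(\tau\cdot w_k)\}+1_{\{k=m\}}f_{\tau\cdot w_k},$$

where $u_{-1}=u_{m+1}=0$. A solution with the required scaling is

$$u_k(\tau)=\sum\varepsilon^r f_{\tau\cdot w_{k_0}\cdots w_{k_r}},$$

summed over all walks $k=k_0,\dots,k_r=m$ on the path. The series converges because $2\varepsilon<1$ and $f_\theta$ is bounded for $\theta\le\tau$. The shortest walk from $0$ to $m$ is unique, so

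$$u_0(\tau)=G_{\tau a}s_a-G_{\tau j}s_j,\qquad G_{\tau b}=\varepsilon^m1_{\{\tau\cdot w\in\Theta\}}z^{N_b(\tau\cdot w)}+O(\varepsilon^{m+1}). \tag{5}$$

The remaining equations are

$$s_a=gu_0(a),\qquad s_j=\begin{cases}0&\text{if }j\notin S,\\ z^{N_a(j)}s_a&\text{if }j\in S,\ a\in B_j,\\ gu_0(j)&\text{if }j\in S,\ a\notin B_j.\end{cases} \tag{6}$$

The determinant of this system for $(s_a,s_j)$ is a polynomial in $g$ with constant term one. At any root $g$, the number $1/z$ is an eigenvalue of $T_g$, and hence of $T_0$. So the polynomial is constant for all but finitely many $z$, and by continuity for all $z$. Its linear coefficient must vanish. In the three cases of (6), this says

$$G_{aa}=0,\qquad G_{aa}=z^{N_a(j)}G_{aj},\qquad G_{aa}=G_{jj}, \tag{7}$$

respectively. These identities hold for every $w$, $\varepsilon$, and $z$, so we may compare their coefficients of $\varepsilon^m$ using (5).

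If (G1) fails, strong connectivity gives an arrow $a\to i$ in $S$ and a component $j\in B_i\setminus(S\cup B_a)$. Then $\Theta$ is nonempty, and some word has $a\cdot w\in\Theta$. This contradicts the first identity in (7), and proves (G1).

For (G2), let $\beta<\alpha$ clash at $\theta$, all in $S$, and take $a=a_\alpha$ and $j=a_\beta$. Suppose first that $a\in B_j$. Because $\ell(\beta,a)<\alpha=\ell(\theta,a)$, we have

$$N_a(j)+N_j(\theta)=N_a(\beta)\ne N_a(\theta).$$

A word leading $a$ to a translate of $\theta$ then contradicts the second identity in (7). Hence $a\notin B_j$, and the third identity gives

$$1_{\{a\cdot w\in\Theta\}}z^{N_a(a\cdot w)}=1_{\{j\cdot w\in\Theta\}}z^{N_j(j\cdot w)}\qquad\text{for every word }w. \tag{8}$$

Suppose $a\cdot w\in\Theta$. Neither $a$ nor $j$ is in $\Theta$, and by (8) their images first enter $\Theta$ at the same letter of $w$. Both are then draws of the component named by that letter. So $j\cdot w=a\cdot w+kJ$ for an integer $k$ that is unchanged when $w$ is extended. Equation (8) gives $k=(N_j-N_a)(a\cdot w)$.

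We can extend $w$ to reach a translate of any member of $\Theta$, so $N_j-N_a$ is a constant $k$ on $\Theta$. Consequently $(\alpha,\beta)$ is a translate of $(a,j-kJ)$, and

$$\alpha\cdot w=\beta\cdot w\quad\text{whenever either lies in }\Theta. \tag{9}$$

We finish with the state equivalence of automata theory (Nerode, 1958). For draws in $S$, write $\tau\sim\tau'$ if, for every word $w$ including the empty word, $\tau\cdot w=\tau'\cdot w$ whenever either lies in $\Theta$. This is an equivalence relation, and $\tau\sim\tau'$ implies $\tau\cdot b\sim\tau'\cdot b$. Distinct translates are inequivalent, because every draw in $S$ can be led into $\Theta$. The equivalence class $K$ of $\alpha$ is therefore finite, and it contains $\beta$ by (9).

Let $\tau,\tau'\in K$ and let $\gamma=\ell(\tau,b)\in\mathrm{In}_S(\tau)\setminus K$. Then $\tau'\cdot b\sim\gamma$, so $\tau'\cdot b\ne\tau'$. Thus $\tau'\cdot b$ is an input of $\tau'$ and a translate of $\gamma$. Being equivalent to $\gamma$, it equals $\gamma$. This proves (1), so $\alpha$ and $\beta$ are twins. ■

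**4.3 Permuted PCG Samplers.** Now take a single-pass PCG sampler, that is, one from which all intermediate draws have been trimmed. Label its components in the order in which they are drawn. Once a component has been drawn as output, every later step of the iteration must condition on it. Once a component has been marginalized and trimmed, no step may condition on it until it is redrawn. Therefore

$$B_i=\{1,\dots,i-1\}\cup O_i,\qquad O_i\subset\{i+1,\dots,J\},\qquad O_{i+1}\subset O_i. \tag{10}$$

Let $m=\max O_1$, with $m=0$ if $O_1$ is empty, and call $S=\{1,\dots,m\}$ the *core*. The step graph of a single-pass sampler does not depend on the order of its steps. By (10), a nonempty core is the only feedback class, its steps condition only on core components, and $B_m=S\setminus\{m\}$.

After the steps are permuted, a clash in the core is the same as a *bad triple*. This consists of distinct core components $j,a,v$ whose steps occur in the cyclic order $j,a,v$, with

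$$j\notin B_a\qquad\text{and}\qquad a,j\in B_v .$$

**Theorem 3** *Permute the steps of a single-pass PCG sampler in any way.*

*(a) If there is no bad triple, then for every target the chain has a stationary version in which the core, recorded just after $X_m$ is drawn, has exactly its target distribution.*

*(b) If there is a bad triple, then $r(T)$ is unbounded over Gaussian targets with scalar components.*

*Proof:* Part (a) is Theorem 1(a), since $B_m\cup\{m\}=S$.

For (b), make the components outside the core independent of the rest and ignore them. By (10), $a<j$ and $a\in B_j$. Let $U=(X_i)_{i\in S\setminus\{j\}}$ be normal with covariance matrix $I+\mathbf 1\mathbf 1^\top$, so that all its regression coefficients and partial covariances are positive. Set

$$X_j=X_a+\kappa gX_v+\kappa^{1/2}Z,$$

with $Z$ an independent standard normal variable, and let $\kappa\to0$.

A step that does not condition on both $a$ and $j$ has the limit obtained by identifying $X_j$ with $X_a$. For a step that conditions on both, the factor $\exp\{-(x_j-x_a-\kappa gx_v)^2/(2\kappa)\}$ acts in the limit as the tilt $\exp\{g(x_j-x_a)x_v\}$. The limiting mean updates are therefore

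$$x_j\leftarrow x_a,\qquad x_i\leftarrow\sum_{b\in B_i}c_{ib}x_b+gd_i(x_j-x_a)\quad(i\ne j).$$

Here $c_{ib}\geq0$, with strict inequality for $b\in B_i\setminus\{j\}$. Also $d_i=\mathrm{Cov}(X_i,X_v\mid X_{B_i\setminus\{j\}})\ge0$ if $a,j\in B_i$, and $d_i=0$ otherwise. In particular $d_v>0$. None of these coefficients depends on $g$.

A cyclic shift preserves the spectral radius, so assume that $a$ is drawn first. Then $v$ is drawn before $j$. Seek a trajectory in which the previous iterate is $z$ times the current one. Steps before $j$ see $x_j=zx_a$, and later steps see $x_j=x_a$. The equations for $x=(x_i)_{i\in S\setminus\{j\}}$ become

$$x=M(z)x+g(z-1)x_a\,d', \tag{11}$$

where $d'$ retains the entries of $d$ for steps before $j$ and is zero elsewhere. For $z>0$ the matrix $M(z)$ is nonnegative, with $M_{ib}(z)>0$ for $b\in B_i\setminus\{j\}$. The matrix $M(0)$ is strictly triangular in the new order. Thus $x=\sum_{k\ge0}M(z)^kd'$ converges for all small $z>0$.

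We have $x_a>0$ because the step graph has a path from $v$ to $a$ that avoids $j$. If $v\in B_a$, there is a direct arrow. Otherwise $v>a$, and since $j\in B_v\setminus B_a$, the nesting in (10) forces $v>j$. We can then use $v\to m\to1\to a$, omitting repeated vertices.

The choice $g=1/\{(z-1)x_a\}$ now solves (11), so the limiting iteration has eigenvalue $1/z$. Taking first $z$ and then $\kappa$ small proves (b). ■

For example, Sampler 2.7 of van Dyk and Park (2008) draws $Y\mid X,Z$, then $Z\mid X,Y$, then $W$ and $X$ from their complete conditional distributions. A permutation has no bad triple exactly when $X$ immediately follows $W$ in the cyclic order. Of the 24 orders, 8 are valid up to a cyclic shift, and each of the other 16 diverges for some four-dimensional normal target.

**Corollary 1** *A single-pass PCG sampler has a stationary distribution for every order and every target if and only if its core steps form an ordinary Gibbs sampler for the marginal distribution of the core.*

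*Proof:* If $B_i=S\setminus\{i\}$ throughout the core, there are no bad triples. Otherwise $j\notin B_a$ for some $a<j\le m$. If this happens with $j<m$, take $v=m$. If it happens only with $j=m$, then $B_1=S\setminus\{1\}$ and $a\ne1$, and we take $v=1$. Any order with $j,a,v$ in that cyclic order has a bad triple. ■

## 5 Concluding Remarks

The order of a PCG sampler can determine whether the chain has an equilibrium at all. A fully collapsed sampler is stable in every order, but any reduced conditioning within the core of a single-pass PCG sampler makes some order diverge for some Gaussian target. Both stability criteria can be checked in polynomial time from the conditioning sets, before a model is fitted.

For a single-pass sampler, the Gaussian mean recursion solves a linear system on the complement of $B_i$ and retains only component $i$. This is the restricted multiplicative Schwarz iteration, whose convergence Nabben and Szyld (2002) established for M-matrices. Theorem 2 identifies the orders and overlap patterns for which it converges for every symmetric positive definite matrix, with blocks of arbitrary size.

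Our criteria concern the worst case over targets, and a sampler that fails them may still converge on a particular posterior distribution. We have not obtained a Gaussian criterion for samplers that draw a component more than once per iteration, nor shown that scalar components suffice throughout Theorem 2.

## References

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *Journal of Multivariate Analysis* **38**, 82–99.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics* **9**, 586–596.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* **91**, 1461–1473.

Jin, Z. and Hobert, J. P. (2021). On the convergence rate of the "out-of-order" block Gibbs sampler. arXiv:2110.14611.

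Johnson, M. J., Saunderson, J., and Willsky, A. S. (2013). Analyzing Hogwild parallel Gaussian Gibbs sampling. *Advances in Neural Information Processing Systems* **26**.

Kuo, K.-L. and Wang, Y. J. (2018). Simulating conditionally specified models. *Journal of Multivariate Analysis* **167**, 171–180.

Lauritzen, S. L. (1996). *Graphical Models.* Oxford University Press, Oxford.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Nabben, R. and Szyld, D. B. (2002). Convergence theory of restricted multiplicative Schwarz methods. *SIAM Journal on Numerical Analysis* **40**, 2318–2336.

Nerode, A. (1958). Linear automaton transformations. *Proceedings of the American Mathematical Society* **9**, 541–544.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society, Series B* **59**, 291–317.

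Tierney, L. (1994). Markov chains for exploring posterior distributions. *The Annals of Statistics* **22**, 1701–1728.

van Dyk, D. A. and Jiao, X. (2015). Metropolis-Hastings within partially collapsed Gibbs samplers. *Journal of Computational and Graphical Statistics* **24**, 301–327.

van Dyk, D. A. and Park, T. (2008). Partially collapsed Gibbs samplers: Theory and methods. *Journal of the American Statistical Association* **103**, 790–796.
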